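# Sharp Norm Amplification: One Scalar Equation Governs the Overshoot of Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) inflates the norm of generated samples when the guidance weight $\omega$ is large. For Gaussian mixtures, Jin et al. (2025a) proved that guidance toward a surface class moves the sample outward, but their theorem gives only the sign of the displacement. We determine its size. For every seed, horizon and guidance schedule, and for both deterministic and stochastic samplers, the displacement lies between $\kappa R/2$ and $4R/\kappa$. Here $R$ solves one scalar equation and $\kappa$ is the angular margin of the class. The constants are dimension-free and the dependence on $\kappa$ is optimal. We then find the exact limit as $\omega\to\infty$. The ODE sampler started from pure noise diverges like $\sqrt\omega$, whereas a finite horizon or the SDE sampler gives growth of order $\log\omega$ along the maximum-margin direction. Finally, for the ODE sampler and every $\omega$, we compute the exact worst-case mean shift over all mixtures with a given class prior.

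## 1. Introduction

Classifier-free guidance (Ho & Salimans, 2022) is the standard way to make a diffusion model follow a condition. It extrapolates from the unconditional score past the conditional one, by an amount set by a weight $\omega>1$.

Large weights have a cost. Jin et al. (2025a) traced oversaturated images to growth of the latent norm, and supported this explanation with a norm amplification theorem. Suppose the data form a Gaussian mixture and the target mean is a vertex of the convex hull of the means, with outer normal $w$. Then the guided output $\hat x_0$ and the unguided output $x_0$ of the ODE sampler, run from the same seed, satisfy $w^\top\hat x_0>w^\top x_0$. This inequality does not say whether the gap is large, or whether it grows with $\omega$.

The quantitative results available for this model need special geometry. Chidambaram et al. (2024) obtain growth of order $\sqrt\omega$ for two symmetric components on the line, and Wu et al. (2024) bound classifier confidence for nearly orthogonal means. More recent work gives local overshoot identities (Peng & Ma, 2026) and a density formula that involves the unknown guided trajectory (Jiang & Ma, 2026). To our knowledge, no matching bounds on the displacement were known for general mixtures.

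In this paper, we replace the sign inequality by matching upper and lower bounds, with no additional assumption (Theorem 3.3). The bounds also cover stochastic samplers and time-varying weights. We then identify the exact growth rate and limiting direction of the guided sample (Theorem 3.6), and the extent of the anomalous diffusion region (Proposition 3.7). Last, we show that the class prior alone limits amplification, and we find the best possible limit on the mean shift (Theorem 4.1). Appendix A discusses related work, and Appendices B–F contain the proofs.

## 2. Background

### 2.1 Conditional Diffusion Model

We use the variance-preserving forward process $\mathrm dx=-\frac{\beta(t)}2x\,\mathrm dt+\sqrt{\beta(t)}\,\mathrm dW$ with $\beta>0$ (Song et al., 2021). Put $\bar\alpha_t=\exp(-\int_0^t\beta)$, and write $p_t$ and $p_t(\cdot|c)$ for the unconditional and conditional marginals. Given a score field $g$, samples are generated from time $T$ down to $0$ by

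$$
\mathrm dx=-\frac{\beta(t)}2\big[x+(1+\eta)\,g(x,t)\big]\mathrm dt+\sqrt{\eta\beta(t)}\,\mathrm d\bar W,\qquad \eta\in[0,1].\tag{1}
$$

The choice $\eta=0$ is the ODE sampler, and $\eta=1$ is the SDE sampler. The data model is that of Jin et al. (2025a):

$$
p_0=\sum_{c=1}^C\pi_c\,\mathcal N(\mu_c,I_d),\qquad p_0(\cdot|c)=\mathcal N(\mu_c,I_d),\qquad \pi_c>0,\quad C\ge2.\tag{2}
$$

For the target class $c^*$, with mean $\mu_*$ and prior $\pi_*$, set

$$
v_c=\mu_*-\mu_c,\qquad a_c=\|v_c\|,\qquad L=\log(1/\pi_*).
$$

We write $a_{\min}$ and $a_{\max}$ for the extremes of $a_c$ over $c\ne c^*$. Sums over $c$ include $c^*$ unless stated otherwise.

### 2.2 Classifier-Free Guidance

Let $\lambda=\omega-1$. CFG runs (1) with the field $g_\omega=\omega\nabla\log p_t(\cdot|c^*)-\lambda\nabla\log p_t$.

We use $s=\sqrt{\bar\alpha_t}$ as the time variable. It increases from $s_0=\sqrt{\bar\alpha_T}$ to $1$. In the centered coordinate $y=x-s\mu_*$, define

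$$
q_c(y,s)=p_t(c|x)\propto\pi_c\,e^{-s\langle y,v_c\rangle-s^2a_c^2/2},\qquad m(y,s)=\sum_cq_c(y,s)\,v_c .
$$

The conditional score is $-y$ and the unconditional score is $-y-sm$. Thus $g_\omega=-y+\lambda sm$, and (1) becomes

$$
\mathrm dy=\Big[-\frac\eta s\,y+(1+\eta)\lambda\,m(y,s)\Big]\mathrm ds+\sqrt{2\eta/s}\;\mathrm dB_s.\tag{3}
$$

A *realization* consists of a seed $x_T$ and, if $\eta>0$, a Brownian path. Let $y_s$ and $\hat y_s$ be the unguided ($\lambda=0$) and guided solutions for the same realization, with outputs $x_0$ and $\hat x_0$. Put

$$
P_c(s)=q_c(y_s,s),\qquad \Delta_s=s^\eta(\hat y_s-y_s),\qquad k(s)=(1+\eta)\lambda s^\eta,\qquad j(s)=s^{1-\eta}.
$$

The noise cancels in the difference of the two solutions. Therefore $\Delta_{s_0}=0$, $\Delta_1=\hat x_0-x_0$, and

$$
\Delta_s'=k(s)M_s(\Delta_s),\qquad M_s(\Delta)=\frac{\sum_cP_c(s)e^{-j(s)\langle\Delta,v_c\rangle}v_c}{\sum_cP_c(s)e^{-j(s)\langle\Delta,v_c\rangle}}.\tag{4}
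$$

This remains valid when $\omega$ depends on $s$.

We allow $T=\infty$, meaning that $s_0=0$ and sampling starts from pure noise. Then $y_s\equiv x_T$ if $\eta=0$, and $y_s=s^{-\eta}\int_0^s\sqrt{2\eta}\,r^{\eta-1/2}\,\mathrm dB_r$ if $\eta>0$. Outside one null set of Brownian paths, which we discard, $sy_s\to0$ as $s\to0$. Hence $P_c$ extends continuously with $P_c(0)=\pi_c$, and (4) defines $\hat x_0=x_0+\Delta_1$. By Grönwall's inequality, this is the limit of the finite-horizon outputs as $\bar\alpha_T\to0$.

In every case, $\underline P=\min_{c,s}P_c(s)$ is positive and does not depend on $\omega$.

## 3. Quantifying Classifier-Free Guidance

### 3.1 Two-Sided Norm Amplification in CFG

**Definition 3.1 (surface class and angular margin).** Following Jin et al. (2025a), $c^*$ is a *surface class* with unit outer normal $w$ if $\langle w,v_c\rangle>0$ for all $c\neq c^*$. Its *angular margin* is

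$$
\kappa=\min_{c\ne c^*}\frac{\langle w,v_c\rangle}{a_c}\in(0,1].
$$

**Definition 3.2 (guidance radius).** For $r\ge 0$, let

$$
A_s(r)=\frac{\sum_cP_c(s)e^{-j(s)ra_c}\,a_c}{\sum_cP_c(s)e^{-j(s)ra_c}}.
$$

The *guidance radius* is the solution $R$ of

$$
R=\int_{s_0}^1k(s)A_s(R)\,\mathrm ds.\tag{5}
$$

For a surface class, $A_s$ is positive. It is also nonincreasing, since its derivative is $-j(s)$ times a variance. So whenever $\int k>0$, equation (5) has exactly one solution, and $R>0$. Computing $R$ requires only the distances $a_c$ and the class posteriors along the unguided path, which is explicit.

**Theorem 3.3 (Two-sided norm amplification).** *Let $c^*$ be a surface class of (2). Let $\eta\in[0,1]$ and $T\in(0,\infty]$. Let $\omega(\cdot)\ge1$ be a bounded measurable schedule that is not almost everywhere equal to $1$. Then, for every realization,*

$$
\frac\kappa2\,R\;\le\;w^\top(\hat x_0-x_0)\;\le\;\|\hat x_0-x_0\|\;\le\;\frac4\kappa\,R .
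$$

*In both bounds, the dependence on $\kappa$ is optimal up to an absolute constant.*

Since $R>0$, the case $\eta=0$ with constant $\omega$ contains the norm amplification theorem of Jin et al. (2025a). The ratio of the two bounds is $8/\kappa^2$, regardless of the dimension, the number of classes, the priors and the guidance weight. For orthogonal means of equal length and $w=\mu_*/\|\mu_*\|$, this ratio is $16$.

The proof rests on an inequality between the vector field $M_s$ and the scalar function $A_s$.

**Lemma 3.4.** *For all $s>0$, $r>0$ and $\Delta\in\mathbb R^d$,*

$$
\Big\langle M_s(\Delta),\,\Delta-\frac r\kappa w\Big\rangle\le A_s(r)\,\big(\|\Delta\|-r\big).
$$

With $r=R$, the lemma controls the distance from $\Delta_s$ to the fixed point $Rw/\kappa$. Equation (5) says that the weights $k(s)A_s(R)$ integrate to $R$, and both bounds follow from one integration. Estimating the solution of (5) then gives explicit rates at finite $\omega$.

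**Corollary 3.5 (Explicit rates).** *Let $c^*$ be a surface class, let $\eta=0$, and let $\omega$ be constant.*

*(a) Let $T=\infty$, $S=\sqrt{(\omega-1)L}$ and $b=\max_{c\ne c^*}|\langle x_T,v_c\rangle|/a_c$. If $S\ge4\max\{b,\sqrt{L+2},(L+2)/a_{\min}\}$, then*

$$
\frac\kappa4\,S\le w^\top(\hat x_0-x_0)\le\|\hat x_0-x_0\|\le\frac5\kappa\,S .
$$

*For $x_T\sim\mathcal N(0,I)$, the condition $S\ge 4b$ fails with probability at most $2Ce^{-S^2/32}$.*

*(b) For $\omega\ge2$ and $0<\bar\alpha_T\le1/4$,*

$$
w^\top(\hat x_0-x_0)\asymp\|\hat x_0-x_0\|\asymp\frac{\log(1+\sqrt{\bar\alpha_T\,\omega})}{\sqrt{\bar\alpha_T}},
$$

*with constants that depend only on the mixture, $w$ and $\|x_T\|$.*

Part (b) locates a crossover at $\omega\approx1/\bar\alpha_T$. The displacement grows like $\sqrt\omega$ below this value and logarithmically above it.

### 3.2 Exact Growth under Strong Guidance

Two objects describe the limit $\omega\to\infty$. The first is the solution of

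$$
u'(\tau)=(1+\eta)\tau^\eta\,\frac{\sum_c\pi_ce^{-\tau^{1-\eta}\langle u,v_c\rangle}v_c}{\sum_c\pi_ce^{-\tau^{1-\eta}\langle u,v_c\rangle}},\qquad u(0)=0.\tag{6}
$$

The second is the maximum-margin vector

$$
h=\operatorname{argmin}\big\{\|\zeta\|:\langle\zeta,v_c\rangle\ge1\text{ for all }c\ne c^*\big\}.
$$

**Theorem 3.6 (Exact growth).** *Let $c^*$ be a surface class, and let the constant weight $\omega$ tend to infinity. The following hold for every realization.*

*(a) If $T=\infty$ and $\eta<1$, then $\xi_\eta=\lim_{\tau\to\infty}u(\tau)$ exists, $w^\top\xi_\eta>0$, and*

$$
\omega^{-(1-\eta)/2}\,\hat x_0\to\xi_\eta .
$$

*For the ODE sampler, $\xi_0$ is unchanged when all means are multiplied by the same positive number, and*

$$
\frac\kappa2\sqrt L\le w^\top\xi_0\le\|\xi_0\|\le\sqrt{2L}.
$$

*(b) If $T<\infty$ or $\eta=1$, then*

$$
\frac{\hat x_0}{\log\omega}\to\bar\alpha_T^{-(1-\eta)/2}\,h,
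$$

*where the prefactor is $1$ when $\eta=1$.*

The norm itself therefore diverges for every sampler in (1), and its leading term does not depend on the seed. For the ODE sampler started from pure noise, spreading the classes farther apart by a common factor does not change this term.

### 3.3 Anomalous Diffusion in CFG

Jin et al. (2025a) also study the region where the guided score opposes the conditional score,

$$
\mathcal M_t=\{x:g_\omega(x,t)^\top\nabla\log p_t(x|c^*)\le0\}.
$$

They show that it contains a segment leaving the class mean in the direction $w$. We find the length of the longest such segment and confine the whole region.

**Proposition 3.7 (Extent of anomalous diffusion).** *Fix $t<\infty$ and a constant $\omega>1$. For any class, $\mathcal M_t$ lies in the ball of radius $\sqrt{(\omega-1)L}$ about $\sqrt{\bar\alpha_t}\mu_*$. For a surface class,*

$$
\{r>0:\sqrt{\bar\alpha_t}\mu_*+rw\in\mathcal M_t\}=(0,r_\omega],
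$$

*where $r_\omega$ is strictly increasing in $\omega$ and*

$$
r_\omega\sim\frac{\log\omega}{\sqrt{\bar\alpha_t}\,\min_{c\ne c^*}\langle w,v_c\rangle}\qquad(\omega\to\infty).
$$

## 4. Worst-Case Norm Amplification

The upper bound of Theorem 3.3 weakens as $\kappa\to0$. For the ODE sampler there is a second bound that involves no geometry. Let $\varphi$ and $Q$ denote the standard normal density and upper tail function.

**Theorem 4.1 (Worst-case amplification).** *Let $\eta=0$ and $T=\infty$, let $\omega>1$ be constant, and let $c^*$ be any class of (2).*

*(a) For every seed, $\|\hat x_0-\mu_*\|^2\le\|x_0-\mu_*\|^2+2(\omega-1)L$.*

*(b) If $x_T\sim\mathcal N(0,I)$, then $\mathbb E\|\hat x_0-x_0\|^2\le2(\omega-1)L$.*

*(c) Fix $d$, $\pi_*$, $\omega$ and a unit vector $w$, and put $\theta=\pi_*^{\,\omega-1}$. For $x_T\sim\mathcal N(0,I)$,*

$$
\sup\ \mathbb E\,w^\top(\hat x_0-x_0)=\frac{\varphi(Q^{-1}(\theta))}\theta .
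$$

*The supremum is over all mixtures (2), with any number of components, whose target prior is $\pi_*$. It is unchanged if $c^*$ is required to be a surface class with normal $w$.*

*Consequently, the constant $2$ in (a) and (b) cannot be reduced.*

The value in (c) is the mean of a standard normal variable conditioned on its top $\theta$-fraction. In the worst case, CFG therefore shifts the class as much as keeping only the outermost $\pi_*^{\omega-1}$-fraction of its samples would. The supremum is approached by placing the competing classes on one ray, at widely separated scales.

## 5. Discussion

The results attribute the strongest amplification to the first moments of sampling. In Theorem 3.6(a), the leading displacement is acquired while $\bar\alpha_t$ is of order $1/\omega$. Injected noise erases part of it, which lowers the exponent from $1/2$ to $(1-\eta)/2$. Switching guidance on only at a finite time leads to case (b), because the two trajectories agree until then. This is consistent with the reported benefit of omitting guidance at high noise (Kynkäänniemi et al., 2024).

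In both cases the direction $\hat x_0/\|\hat x_0\|$ converges while the norm diverges. This supports the motivation for the angle-domain method of Jin et al. (2025a), although we prove no guarantee for that method.

Our analysis assumes exact scores, continuous time and identity covariances. It does not describe a fixed coarse discretization as $\omega\to\infty$. We do not claim that the absolute constants in Theorem 3.3 and Corollary 3.5 are optimal.

## 6. Conclusion

For a surface class of a Gaussian mixture, one scalar equation determines the displacement caused by CFG, up to factors that depend only on the angular margin. As the guidance weight grows, the sample diverges at an exact power or logarithmic rate set by the sampler and the horizon. For the ODE sampler started from pure noise, the class prior and the guidance weight determine the worst-case mean shift exactly.

## A. Related Work

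### A.1 Analyses of Classifier-Free Guidance

**Comparison to Jin et al. (2025a).** The model, the notion of a surface class and the region $\mathcal M_t$ come from this work. Its Theorem 3.2 gives the sign of the displacement for the ODE sampler, and its Theorem 3.3 gives a segment inside $\mathcal M_t$. Our Theorem 3.3 and Proposition 3.7 strengthen these two results under the same hypotheses.

**Comparison to Chidambaram et al. (2024).** This is the closest quantitative result, and the $\sqrt\omega$ scale is due to it. The authors prove a high-probability lower bound of that order for $\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$. We treat every surface class in every dimension, and we obtain the dependence on the prior and the limit vector. Corollary 3.5(b) also shows that the $\sqrt\omega$ rate requires $\bar\alpha_T=O(1/\omega)$.

**Comparison to Wu et al. (2024).** This work applies ODE comparison to guided Gaussian mixtures. For nearly orthogonal means it proves classifier confidence $1-O(\omega^{-1}\log\omega)$, which implicitly gives a logarithmic lower bound on the displacement. Theorem 3.6(b) needs no orthogonality and gives the exact constant and direction.

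**Comparison to Peng and Ma (2026).** This work describes CFG as a non-autonomous gradient flow and derives local overshoot and contraction identities for circular mixtures. We use the same gradient structure, together with convexity, to bound the final sample.

**Comparison to Jiang and Ma (2026).** This work gives a path-integral formula for the guided density, related to the weights of Skreta et al. (2025). Our identity (13), combined with Liouville's formula, is its special case for model (2), so the density bound used in Appendix F also follows from their formula. What Theorem 4.1 adds is the same-seed bounds and the Gaussian mixtures that show them to be sharp.

**Other analyses.** Bradley and Nakkiran (2024) showed that the ODE and SDE samplers differ under guidance. Pavasovic et al. (2025) study overshoot as the dimension grows, and Luo et al. (2026) study score errors under strong guidance. Jin et al. (2025b) and Pfrommer et al. (2026) use a different model, with a Gaussian unconditional law and a multimodal class. The latter work exploits a scaling property of mixture flows that is related to the rescaling in Appendix D.1.

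### A.2 Borrowed Techniques

Inequality (7) is the standard variational inequality for convex gradient flows (Brézis, 1973). Logarithmic divergence along the maximum-margin direction is known for logistic regression (Soudry et al., 2018), and Step 1 of Appendix D.2 adapts the comparison argument of Ji et al. (2020) to a time-dependent loss. The Jacobian contraction in Appendix F follows the argument of Kim and Milman (2012). Theorem 4.1(b) is an analogue, for the same-seed coupling, of the transport inequality of Talagrand (1996).

## B. Proof of Theorem 3.3

For $s>0$ and $j=j(s)$, define

$$
F_s(\Delta)=\frac1j\log\sum_cP_c(s)e^{-j\langle\Delta,v_c\rangle},\qquad f_s(r)=\frac1j\log\sum_cP_c(s)e^{-jra_c}.
$$

Both functions are convex, with $\nabla F_s=-M_s$ and $f_s'=-A_s$. In particular, for all $\Delta$ and $\zeta$,

$$
\langle M_s(\Delta),\Delta-\zeta\rangle\le F_s(\zeta)-F_s(\Delta).\tag{7}
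$$

The vector $M_s$ is a convex combination of the $v_c$, and $a_c\le\langle w,v_c\rangle/\kappa$ for every $c$. Hence

$$
\|M_s(\Delta)\|\le\langle w,M_s(\Delta)\rangle/\kappa.\tag{8}
$$

**Proof of Lemma 3.4.** The inequality $\langle rw/\kappa,v_c\rangle\ge ra_c$ gives $F_s(rw/\kappa)\le f_s(r)$. The inequality $\langle\Delta,v_c\rangle\le\|\Delta\|a_c$ gives $F_s(\Delta)\ge f_s(\|\Delta\|)$. By (7) and the convexity of $f_s$,

$$
\langle M_s(\Delta),\Delta-rw/\kappa\rangle\le f_s(r)-f_s(\|\Delta\|)\le A_s(r)(\|\Delta\|-r).\qquad\square
$$

Now apply the lemma with $r=R$ along the solution of (4), multiply by $k$, and integrate. For every $s$,

$$
\frac12\|\Delta_s\|^2-\frac R\kappa\langle w,\Delta_s\rangle\le\int_{s_0}^sk(\sigma)A_\sigma(R)\big(\|\Delta_\sigma\|-R\big)\,\mathrm d\sigma.\tag{9}
$$

**Lower bound.** Let $X=\langle w,\Delta_1\rangle/\kappa$. By (8), the path $\Delta$ has length at most $X$, so $\|\Delta_\sigma\|\le X$ for all $\sigma$. Taking $s=1$ in (9) and using (5) gives $-RX\le R(X-R)$. Hence $X\ge R/2$.

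**Upper bound.** Let $U=\max_s\|\Delta_s\|$. At a maximizing $s$, (9) and (5) give $U^2/2-RU/\kappa\le RU$. Hence $U\le2R(1+1/\kappa)\le4R/\kappa$.

**Optimality in $\kappa$.** Note that $R$ does not depend on $w$. For the lower bound, take two classes in the plane with difference vector $v$. Then $\Delta_1$ is parallel to $v$, and the theorem with normal $v/\|v\|$ gives $\|\Delta_1\|\le4R$. A normal $w$ at angle $\arccos\kappa$ to $v$ therefore has $w^\top\Delta_1\le4\kappa R$.

For the upper bound, take two competing classes with $v_\pm=(\kappa,\pm\sqrt{1-\kappa^2})$, and let $w=(1,0)$ and $\eta=1$. Then $\underline Pe^{-r}\le A_s(r)\le e^{-r}/\underline P$, so $Re^R\asymp\lambda$ and $R\sim\log\omega$. Here $h=w/\kappa$, so Theorem 3.6(b) gives $\|\Delta_1\|/R\to1/\kappa$. $\square$

## C. Proof of Corollary 3.5

**Part (a).** For $c\ne c^*$ let $z_c=\langle x_T,v_c\rangle/a_c$, so that $|z_c|\le b$. Given $r>0$, put

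$$
\psi_c(s)=e^{-sa_c(r+z_c)-s^2a_c^2/2},\qquad Z(s)=\pi_*+\sum_{c\ne c^*}\pi_c\psi_c(s).
$$

Then $A_s(r)=\sum_{c\ne c^*}\pi_ca_c\psi_c(s)/Z(s)$. Since $Z(0)=1$, differentiating $\log Z$ gives

$$
-\log Z(1)=\int_0^1\sum_{c\ne c^*}\frac{\pi_ca_c\psi_c(s)}{Z(s)}\,(r+z_c+sa_c)\,\mathrm ds.\tag{10}
$$

First take $r=R$. The left side of (10) is at most $L$, and the right side is at least $(R-b)R/\lambda$. Thus $R\le S+b\le5S/4$.

Next take $r=S/2$. The hypotheses become $b\le r/2$, $r^2/4\ge L+2$ and $ra_{\min}/2\ge L+2$. We also have $\sum_{c\ne c^*}\pi_c/\pi_*=e^L-1\le Le^L$. It follows that

$$
-\log Z(1)\ge L-Le^Le^{-ra_{\min}/2}\ge L(1-e^{-2}).
$$

On the right side of (10), use $r+z_c+sa_c\le2r+(sa_c-r/2)_+$ and $Z\ge\pi_*$. The substitution $\tau=sa_c$ shows that

$$
\int_0^1a_c\psi_c(s)(sa_c-r/2)_+\,\mathrm ds\le\int_{r/2}^\infty\tau\, e^{-\tau r/2-\tau^2/2}\,\mathrm d\tau\le e^{-r^2/4}\le e^{-L-2}.
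$$

So the right side of (10) is at most $2r\int_0^1A_s(r)\,\mathrm ds+Le^{-2}$. Because $1-2e^{-2}>1/2$, we obtain

$$
\lambda\int_0^1A_s(r)\,\mathrm ds\ge\frac{\lambda L}{4r}=r.
$$

Since $A_s$ is nonincreasing, this implies $R\ge r=S/2$. Theorem 3.3 now gives the stated bounds. The probability estimate is a union bound over the standard normal variables $z_c$.

**Part (b).** Here $y_s\equiv x_T-s_0\mu_*$, so $\underline P$ is bounded below uniformly in $s_0$. With $a=a_{\min}$,

$$
\underline P\,a\,e^{-sar}\le A_s(r)\le(a_{\max}/\underline P)\,e^{-sar}.
$$

Hence $R\asymp\lambda\int_{s_0}^1e^{-saR}\,\mathrm ds$. Since $\lambda\ge1$ and $s_0\le1/2$, this bounds $R$ below by a positive constant. The integral is therefore of order $e^{-s_0aR}/R$, and $R^2e^{s_0aR}\asymp\lambda$.

With $\rho=s_0aR/2$, this reads $\rho e^\rho\asymp s_0\sqrt\lambda$. The inequalities $e^\rho-1\le\rho e^\rho\le e^{2\rho}-1$ then give $\rho\asymp\log(1+s_0\sqrt\lambda)$. Since $\lambda\asymp\omega$, Theorem 3.3 completes the proof. $\square$

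## D. Proof of Theorem 3.6

The output $x_0$ does not depend on $\omega$, so it suffices to study $\Delta_1$ as $\lambda\to\infty$.

### D.1 The Power Regime

**Step 1: rescaling.** For $0\le\tau\le\sqrt\lambda$, let $u_\lambda(\tau)=\lambda^{-(1-\eta)/2}\Delta_{\tau/\sqrt\lambda}$. By (4), $u_\lambda$ solves (6) with $\pi_c$ replaced by $P_c(\tau/\sqrt\lambda)$. On bounded $\tau$-intervals these weights converge uniformly to $\pi_c>0$. The vector fields thus converge uniformly there, and they are Lipschitz in $u$. By Grönwall's inequality, $u_\lambda(\tau)\to u(\tau)$ for each fixed $\tau$.

**Step 2: a tail estimate uniform in $\lambda$.** Suppose that $\langle\zeta,v_c\rangle\ge\delta>0$ for all $c\neq c^*$, and let $\tilde u$ be either $u$ or $u_\lambda$. Inequality (7) holds for any positive weights and any $j>0$, so we may use it with $j=\tau^{1-\eta}$. Write $P_*\ge\underline P$ for the weight of $c^*$. The sum inside the logarithm is at most $P_*+e^{-j\delta}$ at $\zeta$, and at least $P_*$ at $\tilde u$. The right side of (7) is therefore at most $e^{-j\delta}/(j\underline P)$, and

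$$
\frac{\mathrm d}{\mathrm d\tau}\|\tilde u-\zeta\|^2\le\frac4{\underline P}\,\tau^{2\eta-1}e^{-\delta\tau^{1-\eta}}.\tag{11}
$$

The right side is integrable on $[1,\infty)$ because $\eta<1$.

**Step 3: the limit exists.** Taking $\zeta=w$ in (11) shows that $u$ is bounded. The function $\langle w,u\rangle$ is strictly increasing, and $\|u'\|\le\langle w,u'\rangle/\kappa$ as in (8). So $u$ has finite length and converges to some $\xi_\eta$ with $\langle w,\xi_\eta\rangle>0$.

Moreover, $\langle\xi_\eta,v_c\rangle\ge0$ for all $c$. Otherwise the normalized weight of $c^*$ in (6) would tend to zero. Then $\langle w,u'\rangle\ge\kappa a_{\min}/2$ for all large $\tau$, contradicting boundedness.

**Step 4: exchanging the limits.** By Step 3, the point $\zeta=\xi_\eta+\varepsilon w$ is admissible in (11) for every $\varepsilon>0$. Integrate (11) for $u_\lambda$ from a fixed $\tau$ to $\sqrt\lambda$. Letting first $\lambda\to\infty$ and then $\tau\to\infty$ gives

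$$
\limsup_{\lambda\to\infty}\|u_\lambda(\sqrt\lambda)-\zeta\|\le\|\xi_\eta-\zeta\|=\varepsilon.
$$

Since $\varepsilon$ is arbitrary, $\lambda^{-(1-\eta)/2}\Delta_1=u_\lambda(\sqrt\lambda)\to\xi_\eta$.

**Step 5: the case $\eta=0$.** Multiplying all means by $\vartheta>0$ replaces $u(\tau)$ by $u(\vartheta\tau)$, which has the same limit. Next, (10) with $r=R$ gives

$$
R(R-b)\le-\lambda\log Z(1)\le R(R+b+a_{\max}).
$$

By Appendix C we have $R\to\infty$, so $Z(1)\to\pi_*$ and $R^2/\lambda\to L$. Theorem 3.3 then gives $w^\top\xi_0\ge\kappa\sqrt L/2$. The bound $\|\xi_0\|\le\sqrt{2L}$ follows from Theorem 4.1(a), which is proved independently in Appendix F. $\square$

### D.2 The Logarithmic Regime

In this regime $j$ is continuous and nondecreasing, and $j_0=j(s_0)>0$. Put $\gamma=1/\|h\|$ and $\bar h=\gamma h$. The minimality of $h$ gives

$$
\min_{c\ne c^*}\langle\bar h,v_c\rangle=\gamma,\qquad\min_{c\ne c^*}\langle\Delta,v_c\rangle\le\gamma\|\Delta\|\quad\text{for all }\Delta .
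$$

Let $X_s=\langle\bar h,\Delta_s\rangle$. This function starts at $0$ and is nondecreasing.

**Step 1: direction.** Fix $\varepsilon>0$ and let $K=\log(1/\underline P)/(\varepsilon\gamma j_0)$. If $\|\Delta\|\ge K$ and $\zeta=(1+\varepsilon)\|\Delta\|\bar h$, then

$$
\sum_{c\ne c^*}P_ce^{-j\langle\zeta,v_c\rangle}\le e^{-j(1+\varepsilon)\gamma\|\Delta\|}\le\underline P\,e^{-j\gamma\|\Delta\|}\le\sum_{c\ne c^*}P_ce^{-j\langle\Delta,v_c\rangle}.
$$

Thus $F_s(\zeta)\le F_s(\Delta)$. By (7), $\frac{\mathrm d}{\mathrm ds}\|\Delta_s\|\le(1+\varepsilon)X_s'$ whenever $\|\Delta_s\|\ge K$. Integrating from the last time at which the norm was at most $K$ gives $\|\Delta_s\|\le K+(1+\varepsilon)X_s$ for all $s$.

We have $\|\Delta_s-X_s\bar h\|^2=\|\Delta_s\|^2-X_s^2$, and $\varepsilon$ was arbitrary. So for each $\varepsilon>0$ there is a constant $K_\varepsilon$, independent of $s$ and $\lambda$, such that

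$$
\|\Delta_s-X_s\bar h\|\le\varepsilon X_s+K_\varepsilon.\tag{12}
$$

**Step 2: magnitude.** Let $H_s=\min_{c\ne c^*}\langle\Delta_s,v_c\rangle$. By (12), $|H_s-\gamma X_s|\le a_{\max}(\varepsilon X_s+K_\varepsilon)$. The definition of $M_s$ gives

$$
\frac\gamma2\min\{1,\underline Pe^{-j(s)H_s}\}\le\frac{X_s'}{k(s)}\le\frac{a_{\max}}{\underline P}\,e^{-j(s)H_s}.
$$

Put $\Lambda=\log\lambda/(\gamma j_0)$ and fix $\delta\in(0,1)$. In what follows, $\varepsilon$ is chosen small in terms of $\delta$, and then $\lambda$ is taken large.

Whenever $X_s\ge(1+\delta)\Lambda$, we have $j(s)H_s\ge\log\lambda$. Since $k\le2\lambda$, this implies $X_s'\le2a_{\max}/\underline P$. Hence $X_1\le(1+\delta)\Lambda+2a_{\max}/\underline P$.

Suppose now that $X_1\le(1-\delta)\Lambda$. Then $H_s\le(1-\delta/2)\gamma\Lambda$ for all $s$. Choose $s_1>s_0$, independent of $\lambda$, such that $j\le(1+\delta/2)j_0$ on $[s_0,s_1]$. On this interval $j(s)H_s\le(1-\delta^2/4)\log\lambda$, so

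$$
X_1\ge\frac{\gamma\underline P}2\,\lambda^{\delta^2/4}\int_{s_0}^{s_1}s^\eta\,\mathrm ds.
$$

For large $\lambda$ this contradicts $X_1\le\Lambda$.

Therefore $X_1/\Lambda\to1$, and (12) gives $\Delta_1/\log\lambda\to\bar h/(\gamma j_0)=h/j_0$. Finally, $j_0=\bar\alpha_T^{(1-\eta)/2}$. $\square$

## E. Proof of Proposition 3.7

In centered coordinates, $\mathcal M_t=\{y:\|y\|^2\le\lambda s\langle y,m(y,s)\rangle\}$. Define

$$
G(y,s)=-\log q_{c^*}(y,s)=\log\sum_c\frac{\pi_c}{\pi_*}e^{-s\langle y,v_c\rangle-s^2a_c^2/2}.
$$

This function is nonnegative and convex in $y$. It satisfies $\nabla_yG=-sm$ and $G(0,s)\le L$. Hence $s\langle y,m\rangle\le G(0,s)-G(y,s)\le L$, which proves the inclusion in the ball.

For $y=rw$ with $r>0$, membership in $\mathcal M_t$ means $r\le\lambda s\,n(r)$, where $n(r)=\langle w,m(rw,s)\rangle$. The function $n$ is positive and continuous, and it is nonincreasing because $G$ is convex. So the admissible values of $r$ form the interval $(0,r_\omega]$, where $r_\omega/n(r_\omega)=\lambda s$. This shows that $r_\omega$ is strictly increasing in $\omega$.

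Finally, $n(r)\asymp e^{-s\delta r}$ with $\delta=\min_{c\ne c^*}\langle w,v_c\rangle$. Thus $r_\omega e^{s\delta r_\omega}\asymp\lambda$, and $r_\omega\sim\log\lambda/(s\delta)$. $\square$

## F. Proof of Theorem 4.1

Write $z=x_T$, so that $x_0=\mu_*+z$. The guided path solves $\hat y'=\lambda m(\hat y,s)$ with $\hat y_0=z$. Let $\Sigma_s$ be the covariance of the vectors $v_c$ under the weights $q_c(\hat y_s,s)$, and put

$$
V=\lambda\int_0^1s\operatorname{tr}\Sigma_s\,\mathrm ds\ge0.
$$

**Part (a).** The function $G$ of Appendix E satisfies $\partial_sG=-\langle y,m\rangle-s\sum_cq_ca_c^2$. Along the guided path, $\sum_cq_ca_c^2=\|m\|^2+\operatorname{tr}\Sigma_s$. Therefore

$$
\frac{\mathrm d}{\mathrm ds}\Big[\frac12\|\hat y_s\|^2+\lambda G(\hat y_s,s)\Big]=-\lambda s\big(\omega\|m\|^2+\operatorname{tr}\Sigma_s\big).\tag{13}
$$

Since $G(z,0)=L$ and $G\ge0$, integration gives

$$
\|\hat y_1\|^2+2V\le\|z\|^2+2\lambda L.\tag{14}
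$$

This proves (a).

**Part (b).** The map $z\mapsto\hat y_s$ is a diffeomorphism. Its Jacobian solves $J_s'=-\lambda s\Sigma_sJ_s$ with $J_0=I$. Since $\Sigma_s\succeq0$, we have $\|J_s\|_{\rm op}\le1$, and hence

$$
\operatorname{tr}(I-J_1)=\lambda\int_0^1s\operatorname{tr}(\Sigma_sJ_s)\,\mathrm ds\le V.
$$

Both $\Delta_1=\hat y_1-z$ and its Jacobian are bounded functions of $z$. Gaussian integration by parts thus gives $-\mathbb E\langle z,\Delta_1\rangle=\mathbb E\operatorname{tr}(I-J_1)\le\mathbb EV$. Combining this with (14),

$$
\mathbb E\|\Delta_1\|^2=\mathbb E\big[\|\hat y_1\|^2-\|z\|^2-2\langle z,\Delta_1\rangle\big]\le2\lambda L.
$$

**Part (c), upper bound.** Liouville's formula gives $\det J_1=e^{-V}$. The density of the output at $\hat y_1$ is therefore $(2\pi)^{-d/2}e^{V-\|z\|^2/2}$. By (14), this is at most $e^{\lambda L}=1/\theta$ times the standard Gaussian density at $\hat y_1$. With $r=Q^{-1}(\theta)$,

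$$
\mathbb E\,w^\top\Delta_1=\mathbb E\,w^\top\hat y_1\le r+\mathbb E(w^\top\hat y_1-r)_+\le r+\frac{\varphi(r)-r\theta}\theta=\frac{\varphi(r)}\theta .
$$

**Part (c), lower bound.** For an integer $K\ge2$, put $\varepsilon=e^{L/K}-1$ and $\sigma_i=\pi_*^{i/K}$. Take $K$ competing classes with

$$
v_i=a_iw,\qquad a_i=K^{2(K+1-i)},\qquad\pi_i=\sigma_{i-1}-\sigma_i=\varepsilon\sigma_i\qquad(1\le i\le K).
$$

The priors sum to one, $\sigma_i=\pi_*+\sum_{l>i}\pi_l$, and $c^*$ is a surface class with normal $w$. The coordinate $Y_s=w^\top\hat y_s$ increases from $Y_0=w^\top z$ according to

$$
Y_s'=\lambda\,\frac{\sum_i\pi_ia_i\,\psi(sa_i,Y_s)}{\pi_*+\sum_i\pi_i\,\psi(sa_i,Y_s)},\qquad\psi(\tau,Y)=e^{-\tau Y-\tau^2/2}.\tag{15}
$$

Let $\Psi=-\log Q$. Then $\int_0^\infty\psi(\tau,Y)\,\mathrm d\tau=Q(Y)/\varphi(Y)=1/\Psi'(Y)$. We claim that, for each fixed $Y_0$,

$$
\liminf_{K\to\infty}\Psi(Y_1)\ge\Psi(Y_0)+\lambda L.\tag{16}
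$$

If the left side is infinite there is nothing to prove. Otherwise pass to a subsequence that attains it, along which the whole path $Y$ stays in a fixed compact interval. All $o(1)$ terms below are uniform in $i$.

The windows $I_i=[1/(Ka_i),\,K/a_i]$ lie in $[0,1]$ and have disjoint interiors. Let $K\ge|Y_0|$ and $s\in I_i$. Then $sa_l\le1/K$ for $l>i$, and $sa_l\ge K$ for $l<i$. Since $Y_s\ge Y_0$,

$$
\psi(sa_l,Y_s)\le\begin{cases}e^{|Y_0|/K},&l>i,\\ e^{Y_0^2/2},&l=i,\\ e^{K|Y_0|-K^2/2},&l<i.\end{cases}
$$

We have $\pi_i=\varepsilon\sigma_i$ with $\varepsilon\to0$, and $\sigma_i\ge\pi_*$. So on $I_i$ the denominator in (15) is at most $(1+o(1))\sigma_i$.

Let $Y^{(i)}$ be the value of $Y$ at the right end of $I_i$. Keep only the $i$-th term of the numerator in (15), and use that $\psi$ decreases in $Y$. The increase of $Y$ across $I_i$ is then at least

$$
\delta_i=(1-o(1))\,\lambda\varepsilon\int_{1/K}^K\psi(\tau,Y^{(i)})\,\mathrm d\tau=(1-o(1))\frac{\lambda\varepsilon}{\Psi'(Y^{(i)})}.
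$$

The numbers $\delta_i$ tend to zero uniformly, and $\Psi'$ is positive and continuous. Across $I_i$, the quantity $\Psi(Y)$ therefore increases by at least

$$
\Psi(Y^{(i)})-\Psi(Y^{(i)}-\delta_i)=(1-o(1))\lambda\varepsilon.
$$

Summing over $i$ and using $K\varepsilon\to L$ proves (16).

Inequality (16) says that $\liminf_KY_1\ge Q^{-1}(\theta\,Q(Y_0))$. For a Gaussian seed, $Q(Y_0)$ is uniform on $(0,1)$. The right side is then a standard normal variable conditioned to exceed $Q^{-1}(\theta)$, and its mean is $\varphi(Q^{-1}(\theta))/\theta$. Fatou's lemma, applied to $Y_1-Y_0\ge0$, completes the proof of (c).

**Sharpness of the constant.** As $\omega\to\infty$ with $\pi_*$ fixed, $\varphi(Q^{-1}(\theta))/\theta\sim\sqrt{2\lambda L}$. By Jensen's inequality,

$$
\mathbb E\|\Delta_1\|^2\ge(\mathbb E\,w^\top\Delta_1)^2,\qquad\mathbb E\big[\|\hat y_1\|^2-\|z\|^2\big]\ge(\mathbb E\,w^\top\Delta_1)^2-d.
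$$

So neither (a) nor (b) holds with a constant smaller than $2$. $\square$
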